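# The Doubly Exponential Cost of Rank-One Fitting with Large Constant Steps for Monotone Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank-one fitting update keeps its matrices $B_k$ positive definite for any step-sizes. This paper studies what remains of the convergence theory when the line search is deleted. Let $F$ have a bounded symmetric Jacobian and a potential that is bounded below, and let the direction be $-B_k^{-1}F(x_k)$. Three results are proved.

1) The residuals tend to zero for all bounded positive step-sizes with divergent sum.

2) Let the step-size be constant and the Jacobian positive semidefinite, with scaled norm at most $\mu$, where $\mu>3$. For a fixed tolerance and a fixed initial potential gap, at most $\exp(\rho^{2n+O(\sqrt n)})$ iterations are needed in dimension $n$, where $\rho=(\mu-1)^2/(2\sqrt{\mu(\mu-2)})$. No smaller base is valid for all fixed gaps.

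3) For affine equations the exact base is $\mu/4$ when $\mu>4$, and doubly exponential growth is impossible when $\mu\le4$.

The difference direction of Yuan, Wang and Wei is treated for nonsingular affine equations only. With a constant step-size it converges for all parameters exactly when the matrix is definite, and it can also be doubly exponentially slow.

**Keywords:** Rank-One Update, Global Convergence, Nonlinear Equations, Worst-Case Complexity

## 1. Introduction

We study the equation

$$F(x)=0,\qquad x\in R^n,\tag{1}$$

for a continuously differentiable map $F:R^n\to R^n$ with symmetric Jacobian. Such a map is the gradient of a potential $f$. Rank-one fitting methods for (1) have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_{k+1}=B_k+v_kv_k^T,\qquad v_k=\delta_0\alpha_kF_k,\tag{2}$$

where $F_k=F(x_k)$ and $\delta_0>0$. The usual quasi-Newton direction is

$$d_k=-B_k^{-1}F_k.\tag{3}$$

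Rank-one fitting was introduced for minimization by Xu and Liu [1]. Yuan, Wang and Wei [2] applied (2) to symmetric equations. Following Li and Fukushima [3] and Gu, Li, Qi and Zhou [4], they replaced (3) by the difference direction

$$d_k=-B_k^{-1}\,\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}}.\tag{4}$$

They stress that $B_k$ is positive definite without any line search. Their convergence proof, however, rests on the line search inequality

$$\|F_{k+1}\|^2-\|F_k\|^2\le-\delta_1\|\alpha_kF_k\|^2-\delta_2\|\alpha_kd_k\|^2,$$

which bounds $\|B_k\|$ independently of the dimension. Can the growth of $B_k$ alone stabilize the iteration, and at what cost? The equations themselves are not hard: for bounded, uniformly nonsingular Jacobians, Su, Zhang and Zhao [5] give a method with a dimension-free linear rate.

The closest results concern adaptive gradient methods. The online Newton step of Hazan, Agarwal and Kale [6] uses the same accumulated matrix, with parameters tuned to exp-concave losses on a bounded set. AdaGrad [7] uses the square root of that matrix and includes the current gradient in it. Its scalar and full-matrix forms have polynomial complexity bounds without step-size tuning [8,9]. Li and Orabona [10] analyze scalar and diagonal versions that use only past gradients. Other root-free methods appear in [11,12]. Yang, Li, Fatkhullin and He [13] show that untuned decreasing step-sizes can cost a factor exponential in the smoothness constant.

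We know of no earlier analysis of (2)–(3) with arbitrary step-sizes. We prove that it converges whenever the Jacobian is bounded, the potential is bounded below, and the step-sizes are bounded with divergent sum. For convex potentials and large constant steps, the worst-case cost is doubly exponential in $n$, and we find the exact base.

Several tools are borrowed. The determinant potential is that of [6], and the trace estimate is customary for adaptive methods. The affine example uses Nesterov's tridiagonal chain [14]. The nonlinear example uses the interpolation theorem of Taylor, Hendrickx and Glineur [15].

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. We put $H_k=B_k^{-1}$, $f_k=f(x_k)$ and $f_*=\inf f$. The symbol $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise.

Section 2 states the algorithm. Section 3 proves convergence and the upper bounds. Section 4 constructs the matching examples.

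## 2. Algorithm

**Rank-One Fitting Algorithm without Line Search (RFA).**

Step 0: Choose $x_0\in R^n$, constants $\alpha,\delta_0>0$ and a symmetric positive definite matrix $B_0$. Set $k:=0$;

Step 1: Compute $d_k$ from (3);

Step 2: Take any $\alpha_k\in(0,\alpha]$;

Step 3: Obtain $x_{k+1}$ and $B_{k+1}$ from (2);

Step 4: Set $k:=k+1$ and return to Step 1.

**Difference Version (RFA-D).** Use (4) in Step 1, and take $\alpha_k=\alpha$ for all $k\ge-1$. This is the algorithm of [2] with a constant step-size.

**Remark 1.** a) If $F_k=0$, all later iterates equal $x_k$. We may therefore regard every run as infinite.

b) RFA is unchanged by the substitution

$$\hat x=\delta_0B_0^{1/2}x,\quad \hat F=\alpha\delta_0B_0^{-1/2}F,\quad \hat f=\alpha\delta_0^2f,\quad \hat B_k=B_0^{-1/2}B_kB_0^{-1/2},\quad\hat\alpha_k=\alpha_k/\alpha.\tag{5}$$

Hence all statements on RFA are given for $\alpha=\delta_0=1$ and $B_0=I$. If $\|\nabla F\|\le M$ in the original variables, the constants $\mu$ and $D$ below can be taken as

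$$\mu=\alpha M/\lambda_{\min}(B_0),\qquad D=\alpha\delta_0^2\,(f_0-f_*).$$

## 3. Convergence Analysis

**Assumption A** 1) $F=\nabla f$ is continuously differentiable and $\|\nabla F(x)\|\le\mu$ on $R^n$. 2) $f_0-f_*\le D<\infty$.

The assumption holds whenever the Jacobian is bounded and uniformly positive definite, as in the test problem of [2]. It allows singular Jacobians and nonconvex potentials, but it excludes indefinite affine maps.

We use the standard inequalities [14]

$$f(y)\le f(x)+F(x)^T(y-x)+\frac\mu2\|y-x\|^2,\qquad\|F(x)\|^2\le2\mu(f(x)-f_*),\tag{6}$$

and, when $f$ is convex,

$$f(y)\ge f(x)+F(x)^T(y-x)+\frac1{2\mu}\|F(y)-F(x)\|^2.\tag{7}$$

Define

$$p_k=H_kv_k=x_k-x_{k+1},\quad a_k=v_k^Tp_k,\quad w_k=\sqrt{1+a_k},\quad u_k=\frac{p_k}{w_k},\quad W_k=\sum_{j<k}\frac{a_j}{\alpha_j}.$$

**Lemma 3.1** For RFA we have $\|p_k\|^2\le a_k$, $\det B_{k+1}=w_k^2\det B_k$, and

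$$\sum_{i\ge k}u_iu_i^T\preceq H_k\preceq I,\qquad\sum_{i\ge0}\|u_i\|^2\le n,\qquad v_k^TH_{k+1}v_k=\frac{a_k}{w_k^2}.\tag{8}$$

Moreover,

$$\|B_k\|\le e^{W_k},\qquad\sum_{j<k}\alpha_j\|F_j\|^2\le e^{W_k}.\tag{9}$$

**Proof.** The Sherman–Morrison formula gives $H_{k+1}=H_k-u_ku_k^T$. This yields (8), and $H_k\preceq I$ yields $\|p_k\|^2\le a_k$. The determinant identity is the formula for a rank-one change.

All eigenvalues of $B_k$ are at least $1$, and $\alpha_j\le1$. So $\|B_k\|\le\det B_k\le e^{W_k}$. Finally,

$$\alpha_j\|F_j\|^2\le\|B_j\|\frac{a_j}{\alpha_j}\le e^{W_j}(W_{j+1}-W_j)\le e^{W_{j+1}}-e^{W_j},$$

and summation gives (9). ∎

**Theorem 3.1** Let Assumption A hold. Then RFA satisfies, for all $k$,

$$f_k-f_*+\tfrac12W_k\le(D+\mu n)(1+\mu^2)^{2\mu n}.\tag{10}$$

If $\mu<2$, then also $W_k\le2D/(2-\mu)$. For every $\mu$, the matrices $B_k$ converge and $\sum\alpha_k\|F_k\|^2<\infty$. If $\sum\alpha_k=\infty$, then $F_k\to0$.

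**Proof.** By (6),

$$f_{k+1}\le f_k-\frac{a_k}{\alpha_k}+\frac\mu2\|p_k\|^2.\tag{11}$$

Since $\|p_k\|^2\le a_k/\alpha_k$, this proves the claim for $\mu<2$. In general, put $V_k=f_k-f_*+W_k/2+\mu\operatorname{tr}H_k$. Then

$$V_{k+1}-V_k\le-\frac{a_k}{2\alpha_k}+\frac\mu2\|p_k\|^2-\mu\|u_k\|^2.$$

The right side is nonpositive if $a_k\le1$ or $\mu\|p_k\|^2\le a_k$.

At every other index, $\|u_k\|^2>1/(2\mu)$. By (8), there are at most $2\mu n$ such indices. At each of them, $V_{k+1}-V_k\le\frac\mu2\|F_k\|^2\le\mu^2V_k$. This proves (10).

By (9), the increasing sequence $B_k$ converges and $\sum\alpha_k\|F_k\|^2$ is finite. Also $\|F_{k+1}\|\le(1+\mu\alpha_k)\|F_k\|$, so

$$\|F_{k+1}\|^2\le\|F_k\|^2+(2\mu+\mu^2)\alpha_k\|F_k\|^2.$$

Hence $\|F_k\|$ converges. Its limit is zero if $\sum\alpha_k=\infty$. ∎

From now on RFA uses the constant step-size $\alpha_k=1$, so that $v_k=F_k$. Put

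$$N(\varepsilon)=\min\{k:\|F_k\|<\varepsilon\},\qquad\rho(\mu)=\frac{(\mu-1)^2}{2\sqrt{\mu(\mu-2)}}.$$

We sharpen (10) in two cases.

- **Case I:** $f$ is convex, $\mu>1+\sqrt2$, and $\rho=\rho(\mu)$.
- **Case II:** $F$ is affine, and $\rho=\max\{1,\mu/4\}$.

In this section, $C$ denotes positive constants that depend only on $\mu$. The plan is to bound the rate at which $w_k$ can grow, and then to show that growth at large amplitude occurs at little more than $n$ indices.

Define

$$r_j=\frac{w_{j+1}}{w_j},\qquad T_{ji}=\frac{(F_j-F_{j+1})^Tu_i}{w_j}.$$

Let $E_{ji}=T_{ji}+r_j[i=j+1]$ for $i>j$, and $E_{ji}=0$ for $i\le j$.

**Lemma 3.2** Let Assumption A hold. Every finite submatrix of $T$ has rank at most $n$, and

$$\sum_{i\ge j}\big(F_j^Tu_i-w_j[i=j]\big)^2\le1,\tag{12}$$

$$\sum_iT_{ji}^2\le\mu^2,\qquad\sum_iE_{ji}^2\le\frac4{w_j^2},\qquad r_j\le\mu+2.\tag{13}$$

**Proof.** The entries of $T$ are inner products of two families of vectors in $R^n$, which bounds the rank.

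In (12), the term $i=j$ equals $1/w_j^2$. By (8), the other terms sum to at most $F_j^TH_{j+1}F_j=a_j/w_j^2$. This proves (12).

The first bound in (13) follows from (8) and $\|F_j-F_{j+1}\|\le\mu w_j$. For $i>j$,

$$w_jE_{ji}=F_j^Tu_i-\big(F_{j+1}^Tu_i-w_{j+1}[i=j+1]\big).$$

Applying (12) at $j$ and at $j+1$ gives the second bound. The third follows from $r_j=E_{j,j+1}-T_{j,j+1}$. ∎

**Lemma 3.3** Let Assumption A hold, in Case I or II. There is $C_0\ge1$, depending only on $\mu$, such that

$$w_{s+l}\le C_0\rho^lw_s$$

whenever $0\le l\le2n$ and $w_j\ge6n^{3/2}$ for $s\le j<s+l$.

**Proof.** We may assume $l\ge1$.

*Case I.* Let $\sigma=1-2/(\mu-1)^2\in(0,1)$. Direct calculation gives

$$\rho^2(1-\sigma^2)=1,\qquad\frac{(\mu-1)^2}{1+\sigma}=2\rho^2.\tag{14}$$

In particular $\rho>1$. The convex function $\tilde f(x)=f(x)-f_s-F_s^T(x-x_s)$ has minimum zero. For $k>s$ put

$$\phi_k=2\mu\tilde f(x_k),\quad c_{ki}=(F_k-F_s)^Tu_i,\quad P_k=\sum_{i<k}c_{ki}^2,\quad\Phi_k=\phi_k-\sigma P_k+w_k^2.$$

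Fix $k>s$, and write $d=c_{kk}$ and $c=c_{k+1,k}$. By (12),

$$|d-w_k|\le2,\qquad|(F_{k+1}-F_k)^Tu_{k+1}-w_{k+1}|\le2.$$

Apply (6) and (7) to $\tilde f$, and bound the squared norms from below by (8). This gives

$$\phi_k\ge P_k+d^2,\tag{15}$$

$$\phi_k\ge\phi_{k+1}+2\mu w_kc+\sum_{i<k}(c_{k+1,i}-c_{ki})^2+(c-d)^2+w_{k+1}^2-4w_{k+1}.$$

By (15), $\Phi_k\ge w_k^2$. In the second inequality, use $(x-y)^2+\sigma x^2\ge\sigma y^2/(1+\sigma)$ for each $i<k$, and complete the square in $c$. We obtain

$$\Phi_{k+1}\le\phi_k-\frac{\sigma}{1+\sigma}P_k-d^2+\frac{(\mu w_k-d)^2}{1+\sigma}+4w_{k+1}.$$

Add the nonnegative quantity $(\rho^2-1)(\phi_k-P_k-d^2)$ to the right side. By (13), (14) and $|d-w_k|\le2$,

$$\Phi_{k+1}\le\rho^2(\phi_k-\sigma P_k)-\rho^2d^2+\frac{(\mu w_k-d)^2}{1+\sigma}+4w_{k+1}\le\rho^2\Phi_k+Cw_k.$$

Thus $\sqrt{\Phi_{k+1}}\le\rho\sqrt{\Phi_k}+C$. Also $\Phi_{s+1}\le\mu^2\|p_s\|^2+w_{s+1}^2\le Cw_s^2$. Since $\rho>1$ and $w_s\ge1$, the claim follows.

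*Case II.* Let $A=\nabla F$. Assumption A gives $0\preceq A\preceq\mu I$. Restrict $T$ and $E$ to the indices $s,\dots,s+l$. Since $T_{ji}=u_j^TAu_i$, (8) gives $0\preceq T\preceq\mu I$. By (13), $\|E\|_F\le1/(2n)$.

The matrix $T-E-E^T$ is tridiagonal, has off-diagonal entries $-r_j$, and has its spectrum in $[-1/n,\mu+1/n]$. Subtract its quadratic form at $(1,1,\dots)$ from its quadratic form at $(1,-1,1,\dots)$. The result is

$$4\sum_{j=s}^{s+l-1}r_j\le(\mu+2/n)(l+1).$$

The arithmetic-geometric mean inequality now gives

$$\frac{w_{s+l}}{w_s}\le\Big(\rho+\frac1{2n}\Big)^l\Big(1+\frac1l\Big)^l\le e^2\rho^l.\qquad∎$$

Fix an integer $h$ with $1\le h\le n$, and set

$$\omega=\frac1{2C_0},\qquad C_1=\frac{2\mu+2}{\omega^2},\qquad K=6n^{3/2}C_1^{n/h}.$$

Call an index $j$ *active* if $w_j\ge K$ and $r_j\ge\omega$.

**Lemma 3.4** Let Assumption A hold, in Case I or II. There are fewer than $n+h$ active indices. If $l$ of them lie in $[s,k)$, then

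$$w_k\le C_0\rho^l\left(2^{-(k-s-l)}w_s+(\mu+2)K\right).\tag{16}$$

**Proof.** Suppose that $J$ is a set of $n+h$ active indices. Form the square matrices $R=(T_{j,i+1})_{j,i\in J}$ and $R'=(E_{j,i+1})_{j,i\in J}$. Then $R-R'$ is triangular with diagonal entries $-r_j$. Hence $|\det(R-R')|\ge\omega^{2n}$.

By (13),

$$\|R'\|_F<C_1^{-n/h},\qquad\|R-R'\|_F\le(2\mu+2)\sqrt n.$$

So the product of the $n$ largest singular values of $R-R'$ is at most $(2\mu+2)^n$. Since $R$ has rank at most $n$, each of the other $h$ singular values is below $C_1^{-n/h}$. This gives $|\det(R-R')|<\omega^{2n}$, a contradiction.

To prove (16), first suppose that $w_j\ge K$ throughout $[s,k)$. The $l'=k-s-l$ inactive indices have $r_j<\omega$. They divide the active indices into at most $l'+1$ consecutive runs, each shorter than $2n$. Lemma 3.3 gives

$$w_k\le C_0^{l'+1}\rho^l\omega^{l'}w_s=C_0\rho^l2^{-l'}w_s.$$

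Otherwise, let $j$ be the last index in $[s,k)$ with $w_j<K$. Then $w_{j+1}\le(\mu+2)K$, and the preceding estimate applies from $j+1$. ∎

**Theorem 3.2** Let Assumption A hold and $\alpha_k=1$. In Cases I and II, for every $\varepsilon>0$,

$$N(\varepsilon)\le\varepsilon^{-2}\exp\!\left((1+D)\,\rho^{2n}e^{C\sqrt n}\right).$$

If $F$ is affine and $\mu\le4$, then $N(\varepsilon)\le\varepsilon^{-2}\exp(C(1+D)n^4)$.

**Proof.** By (8) and (11), $W_k\le D+\frac{\mu n}2\sup_jw_j^2$. Lemma 3.4 gives

$$\sup_jw_j\le C_0\rho^{n+h}\big(w_0+(\mu+2)K\big),$$

and (6) gives $w_0^2\le1+2\mu D$. Take $h=\lceil\sqrt n\,\rceil$ for the first assertion and $h=n$ for the second. Then use (9) and $\varepsilon^2N(\varepsilon)\le\sum\|F_k\|^2$. ∎

We next consider direction (4). Normalization (5) is not used here.

**Theorem 3.3** Let $F(x)=Ax-b$, with $A$ symmetric and nonsingular. RFA-D converges to the solution for all $x_0,B_0,\alpha,\delta_0$ if and only if $A$ is positive or negative definite.

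**Proof.** Put $p_k=x_k-x_{k+1}=\alpha H_kAF_k$ and $\zeta_k=p_k^TB_kp_k/\alpha$. Then

$$\|F_{k+1}\|^2=\|F_k\|^2-2\zeta_k+\|Ap_k\|^2.$$

Suppose that $|y^TAy|\ge m\|y\|^2$ for all $y$, with $m>0$. Call $k$ *bad* if $\|Ap_k\|^2>\zeta_k$. Let $\Pi$ be the orthogonal projector onto the subspace

$$L=\Big\{y:\sum_k(y^TF_k)^2<\infty\Big\}.$$

Let $y$ be a limit point of $p_k/\|p_k\|$ along bad indices. Since $B_k$ increases, $y^TB_jy\le\alpha\|A\|^2$ for every $j$. Hence $y\in L$ and $\|\Pi Ay\|\ge m$. So all but finitely many bad indices satisfy

$$\frac m2\|p_k\|\le\|\Pi Ap_k\|=\|\Pi(F_k-F_{k+1})\|.$$

The right side is square summable. Therefore $\|F_{k+1}\|^2\le\|F_k\|^2-\zeta_k+\epsilon_k$ with $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$.

It follows that $\|F_k\|$ converges, $\sum\zeta_k<\infty$ and $\|B_k\|=O(k+1)$. Since $\zeta_k\ge\alpha m^2\|F_k\|^2/\|B_k\|$, the limit is zero.

Conversely, let $A$ be indefinite, and choose $p\ne0$ with $p^TAp=0$. Take $F_0=Ap$ and $B_0=\alpha A^2/3$. Induction gives $B_kp=B_0p$ and $F_k=(-2)^kAp$. ∎

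## 4. Worst-Case Results

In both examples the iterates first climb to a level exponential in $n$, because $B_k$ does not damp a new direction until a step has been taken along it. The next lemma shows why the descent from that level costs a second exponential.

**Lemma 4.1** Let Assumption A hold, let $f$ be convex, and suppose that $w_j\le\bar w$ for all $j\ge s$, where $s\ge1$. Then for $k\ge s$,

$$f_s-f_k\le\bar w^2n(\ln k+Cn),$$

where $C$ depends only on $\mu$ and $D$.

**Proof.** Convexity gives $f_j-f_{j+1}\le a_j\le w_j^2\ln w_j^2$. By Lemma 3.1,

$$f_s-f_k\le\bar w^2\ln\det B_k\le\bar w^2n\ln\Big(1+k\sup_j\|F_j\|^2\Big).$$

Now use (6) and (10). ∎

### Problem 1. A Nonlinear Equation

We first construct an ideal run with mutually orthogonal steps. Given vectors $g_k\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$, let $\bar p_k$ be the component of $g_k$ along $e_{k+1}$, and put

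$$b_k=\|g_k\|^2,\qquad\bar a_k=\|\bar p_k\|^2,\qquad\bar x_k=-\sum_{j<k}\bar p_j,\qquad G_k=[g_0,\dots,g_{k-1}].$$

**Lemma 4.2** Let $\nu>3$ and $1<\Gamma<\rho(\nu)$. There is $C=C(\nu,\Gamma)$ such that, for every $n$ and every prescribed $b_0>0$, there are such vectors $g_0,\dots,g_n\in R^{n+1}$ with the following properties:

a) $\bar a_k\ge b_k/\nu$, and $b_i\le C\,\Gamma^{-2(k-i)}b_k$ for $i\le k$;

b) $g_k-\bar p_k=G_kc_k$ with $\|c_k\|\le C$;

c) some convex function $\varphi\ge0$ with $\nu$-Lipschitz gradient satisfies $\nabla\varphi(\bar x_k)=g_k$, $\varphi(\bar x_k)=b_k/(2\nu)$ and $\varphi(-g_0/\nu)=0$.

**Proof.** Let $\ell$ be a large integer, and let $t_*=(\nu-1)^2/(2\nu(\nu-2))$. Put $t_k=1-3/\nu$ if $\ell$ divides $k+1$, and $t_k=t_*$ otherwise. Since $\nu>3$, we have $0<t_k\le1-1/\nu$.

Call the positive multiples of $\ell$ *reset indices*. Start with $g_0=\sqrt{b_0}\,e_1$, and define

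$$y_k=\begin{cases}-g_k&\text{at a reset index},\\ g_k-\nu\bar p_k&\text{otherwise},\end{cases}\qquad g_{k+1}=t_ky_k+\sqrt{t_k(1-t_k)}\,\|y_k\|\,e_{k+2}.$$

Then

$$b_{k+1}=t_k\|y_k\|^2,\qquad\bar a_{k+1}=(1-t_k)b_{k+1}.\tag{17}$$

In particular, $\beta_k:=\nu\bar a_k-b_k\ge0$ for all $k$.

At an index that is not a reset index, $\|y_k\|^2=b_k+\nu(\nu-2)\bar a_k$. Thus $b_{k+1}\ge t_kb_k$ at every index. For $k\not\equiv0,-1\pmod\ell$,

$$\frac{b_{k+1}}{b_k}=t_*\big(1+\nu(\nu-2)(1-t_*)\big)=\rho(\nu)^2.$$

Choosing $\ell$ large in terms of $\nu$ and $\Gamma$ proves a).

At a reset index, $\bar p_{k+1}=g_{k+1}+t_kg_k$. At any other index, $\bar p_{k+1}=g_{k+1}-t_kg_k+\nu t_k\bar p_k$. Since $\bar p_0=g_0$, repeated substitution stops after at most $\ell+1$ steps. This proves b).

For c), put $z_k=\bar x_k-g_k/\nu$. We prove by induction that

$$b_k\le\nu g_k^T(\bar x_k-z_i)\le2b_k\quad(i\le k),\qquad|g_i^Tg_k|\le\beta_i\quad(i<k).\tag{18}$$

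For $i=k$ the middle term equals $b_k$, which also settles $k=0$. By (17) and the orthogonality of the new coordinate, the induction step reduces to

$$\|y_k\|^2\le\nu y_k^T(\bar x_{k+1}-z_i)\le2\|y_k\|^2,\qquad|g_i^Ty_k|\le\beta_i\qquad(i\le k).\tag{19}$$

Suppose first that $k$ is not a reset index. Then $y_k=\nu(\bar x_{k+1}-z_k)$. For $i<k$, (18) gives

$$\nu y_k^T(z_k-z_i)=\nu g_k^T(\bar x_k-z_i)-b_k+\nu\bar a_k\in[0,\,b_k+\nu\bar a_k]\subset[0,\|y_k\|^2].$$

Also $g_i^Ty_k=g_i^Tg_k$ for $i<k$, and $g_k^Ty_k=-\beta_k$. So (19) holds.

At a reset index, (17) gives $\nu\bar a_k=3b_k$. Hence

$$\nu y_k^T(\bar x_{k+1}-z_i)=3b_k-\nu g_k^T(\bar x_k-z_i)\in[b_k,2b_k].$$

Moreover $|g_i^Ty_k|=|g_i^Tg_k|$ for all $i\le k$, and $b_k\le2b_k=\beta_k$. Again (19) holds.

By (18), $g_k^T(z_i-z_k)\le0$ for $i\le k$. For $i>k$ we also have

$$\nu g_k^T(z_i-z_k)=-\beta_k-g_k^Tg_i\le0.$$

Thus $z_k$ is the projection of $\bar x_k$ onto $Z=\operatorname{conv}\{z_0,\dots,z_n\}$. The function $\varphi(x)=\frac\nu2\operatorname{dist}(x,Z)^2$ satisfies c). ∎

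**Theorem 4.1** Let $\mu>3$ and $1<\gamma<\rho(\mu)$. There are $m,D>0$, depending only on $\mu$ and $\gamma$, with the following property. For every sufficiently large $n$, there is a $C^\infty$ map $F$ on $R^n$ that satisfies Assumption A with $x_0=0$ and $mI\preceq\nabla F\preceq\mu I$, and for which RFA with $\alpha_k=1$ has

$$N(1)\ge\exp(\gamma^{2n}).$$

**Proof.** Choose $3<\nu<\mu$ and $\Gamma$ with $\gamma<\Gamma<\rho(\nu)$. Apply Lemma 4.2 with $b_0\ge1$. Until $b_0$ is fixed, the constants $C$ depend only on $\mu,\nu,\Gamma$.

Define $x_0=0$ and $x_{k+1}=x_k-H_kg_k$, where $H_k=(I+G_kG_k^T)^{-1}$. We have $H_k\bar p_k=\bar p_k$ and $\|H_kG_k\|\le1/2$. By b), $\|H_kg_k-\bar p_k\|\le C$. With a), this gives

$$\|x_k-\bar x_k\|\le Ck\le C\sqrt{b_k/b_0}.\tag{20}$$

Add the index $-1$, with $x_{-1}=\bar x_{-1}=-g_0/\nu$ and $g_{-1}=0$. Put $\varphi_i=\varphi(\bar x_i)$.

We use the following theorem of [15]. Let $0\le m<\mu$. Finitely many triples $(x_i,g_i,\varphi_i)$ are points, gradients and values of an $m$-strongly convex function with $\mu$-Lipschitz gradient if and only if, for all $i,j$,

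$$\varphi_i-\varphi_j-g_j^T(x_i-x_j)-\frac m2\|x_i-x_j\|^2-\frac{\|g_i-g_j-m(x_i-x_j)\|^2}{2(\mu-m)}\ge0.\tag{21}$$

Let $i\ne j$ and $k=\max\{i,j\}$. By a), the vectors $g_i,g_j,\bar x_i,\bar x_j$ have norms at most $C\sqrt{b_k}$, and $\|g_i-g_j\|^2\ge\bar a_k\ge b_k/\nu$. Apply (7) to $\varphi$ with constant $\nu$, and then use (20). For $m\le1$, the left side of (21) is at least

$$b_k\left[\frac1{2\nu}\Big(\frac1\nu-\frac1\mu\Big)-C\big(m+b_0^{-1/2}\big)\right].$$

This is positive for small $m>0$ and large $b_0$, both independent of $n$.

Restrict the interpolating function to $R^n=\operatorname{span}\{e_1,\dots,e_n\}$, and call the restriction $f$. This subspace contains $x_{-1},\dots,x_n$ and $g_0,\dots,g_{n-1}$. Hence RFA applied to $f$ generates $x_0,\dots,x_n$, and

$$f_*=0,\qquad f_0=\frac{b_0}{2\nu},\qquad f_n=\frac{b_n}{2\nu}.$$

Since $G_n^TH_nG_n\preceq I$, a) and b) give, on $R^n$,

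$$\operatorname{tr}H_n=\sum_{k<n}\frac{\bar p_k^TH_n\bar p_k}{\bar a_k}\le\sum_{k<n}\frac{1+\|c_k\|^2}{\bar a_k}\le\frac C{b_0}.$$

Fix $b_0$, independently of $n$, so large that

$$f_0-f_*<b_0,\qquad f_n-f_*>\Gamma^{2n},\qquad\mu\|H_n\|<\tfrac1{16},\qquad\|F_k\|>1\quad(k<n).\tag{22}$$

Now convolve $f$ with a smooth probability density of sufficiently small support about the origin. The result is $C^\infty$, with Hessian between $mI$ and $\mu I$. The minimum value and the first $n$ steps change arbitrarily little, so (22) persists. Take $D=b_0$.

It remains to follow the run after step $n$. For $k\ge n$, (8) and (22) give

$$\sqrt{a_{k+1}}\le\|H_{k+1}^{1/2}F_k\|+\mu\|H_n\|^{1/2}\|p_k\|\le1+\frac{\sqrt{a_k}}{16}.$$

Thus $a_{k+1}\le a_k/4$ while $a_k>16$. Once $a_s\le16$ for some $s\ge n$, this bound holds forever. For the first such $s$,

$$\sum_{k=n}^{s-1}a_k\le\frac43a_n\le\frac43\|H_n\|\,2\mu(f_n-f_*)\le\frac16(f_n-f_*).$$

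Use $f_k-f_{k+1}\le a_k$ before $s$, and Lemma 4.1 afterwards. For all $k\ge n$ we obtain

$$\frac{\|F_k\|^2}{2m}\ge f_k-f_*\ge\frac56\Gamma^{2n}-17n(\ln k+Cn).$$

For large $n$, it follows that $\|F_k\|\ge1$ whenever $\ln k\le\gamma^{2n}$. ∎

### Problem 2. A Discretized Two-Point Boundary Value Problem

Let $\mu>4$, $\rho=\mu/4$ and $x_0=0$. For $1\le\tau\le2$, let

$$F(x)=A_\tau x+e_1,\qquad A_\tau=\rho\begin{bmatrix}2&-1&&\\-1&\ddots&\ddots&\\&\ddots&2&-1\\&&-1&\tau\end{bmatrix}.$$

For $y=(y_1,\dots,y_n)$,

$$y^TA_\tau y=\rho\Big[y_1^2+\sum_{i<n}(y_{i+1}-y_i)^2+(\tau-1)y_n^2\Big].$$

Hence $n^{-2}I\preceq A_\tau\preceq\mu I$ and $e_1^TA_\tau^{-1}e_1\le1/\rho$. So Assumption A holds with $D=1/2$, and $\|F_0\|=1$.

**Theorem 4.2** Let $\mu>4$. There is $C=C(\mu)$ such that, for every sufficiently large $n$ and at least one $\tau\in\{1,\frac32,2\}$, RFA with $\alpha_k=1$ on Problem 2 satisfies

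$$N(1)\ge\exp\!\left((\mu/4)^{2n}e^{-C\sqrt n}\right).$$

**Proof.** Write $X\lesssim Y$ for $X\le e^{C\sqrt n}Y$, with $C$ depending only on $\mu$. Use Lemma 3.4 in Case II with $h=\lceil\sqrt n\,\rceil$.

*The climb.* For $0\le k<n$, induction shows that $F_k$ and $x_{k+1}$ lie in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$ and that

$$H_ke_{k+1}=e_{k+1},\qquad e_{k+1}^TF_k=\rho^k,\qquad e_{k+1}^Tx_{k+1}=-\rho^k.$$

Thus $\|F_k\|\ge1$ for $k<n$, and $x_n$ and $H_n$ do not depend on $\tau$.

Lemma 3.4 gives $w_k\lesssim\rho^n$ for all $k$. Hence $\|x_n\|,\|F_n\|\lesssim\rho^n$.

Since $w_{n-1}\ge\|p_{n-1}\|\ge\rho^{n-1}$, (16) shows that at least $n-C\sqrt n$ active indices precede $n-1$. Only $O(\sqrt n)$ remain. Put $s=n+\lceil n\log_2\rho\rceil$. Applying (16) from the index $n$ gives

$$w_k\lesssim1\qquad(k\ge s).\tag{23}$$

*The choice of $\tau$.* Let $\xi=e_n^Tx_n=-\rho^{n-1}$, $\chi=e_n^TH_ne_n$ and $t=\rho(\tau-\frac32)$. Let $\bar F$ be the value of $F_n$ at $t=0$. Then $F_n=\bar F+t\xi e_n$, and

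$$Q(t):=F_n^Tx_{n+1}=Q(0)+t\,(\xi^2-2\xi e_n^TH_n\bar F)-t^2\xi^2\chi.$$

We have $|e_n^TH_n\bar F|\le\sqrt\chi\,\|\bar F\|$. If $\sqrt\chi\,\|\bar F\|\le|\xi|/4$, the linear coefficient is at least $\xi^2/2$. Otherwise,

$$\xi^2\chi\ge\frac{\xi^4}{16\|\bar F\|^2}\gtrsim\rho^{2n}.$$

In either case, $|Q(t)|\gtrsim\rho^{2n}$ for some $t\in\{0,\pm\rho/2\}$. Fix the corresponding $\tau$.

*The slow return.* For $n<k\le s$, (12) gives

$$|F_n^T(x_k-x_{n+1})|\le\sum_{n<i<k}w_i\lesssim\rho^n.$$

For large $n$ it follows that $|F_n^Tx_k|\gtrsim\rho^{2n}$, and so $\|x_k\|\gtrsim\rho^n$. The last bound also holds at $k=n$. The solution has norm at most $n^2$, and $A_\tau\succeq n^{-2}I$. Therefore

$$f_k-f_*\gtrsim\rho^{2n}\qquad(n\le k\le s).$$

By (23) and Lemma 4.1, $f_s-f_k\lesssim1+\ln k$ for $k\ge s$. For a suitable $C$, we thus have $f_k-f_*\ge(f_s-f_*)/2$ whenever $k\ge s$ and $\ln k\le\rho^{2n}e^{-C\sqrt n}$. The inequality $\|F_k\|^2\ge2n^{-2}(f_k-f_*)$ finishes the proof. ∎

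**Remark 2.** The same lower bound occurs for the direction of [2], already on the equation $F(x)=x$, where (3) and (4) coincide. Take $\alpha=\delta_0=1$, $B_0=A_\tau^{-1}$ and $x_0=A_\tau^{-1/2}e_1$. Then (5) turns RFA-D into a translate of the run in Theorem 4.2. Although $\|x_0\|<1$, we have $\|x_k\|\ge\mu^{-1/2}$ for at least $\exp((\mu/4)^{2n}e^{-C\sqrt n})$ iterations.

Table 1 collects the bounds for RFA with a constant step-size. The worst case is taken under Assumption A, with $\mu$, $D\ge1/2$ and $0<\varepsilon\le1$ fixed and $n\to\infty$.

**Table 1. Worst-case value of $\ln\ln N(\varepsilon)$.**

| Class | Range of $\mu$ | Upper bound | Lower bound |
|---|---|---|---|
| any potential | $\mu<2$ | $O(1)$ | none claimed |
| any potential | $\mu\ge2$ | $O(n)$ | $\Omega(n)$ if $\mu>3$ and $D\ge D(\mu)$ |
| convex potential | $\mu>3$ | $2n\ln\rho(\mu)+O(\sqrt n)$ | $2n\ln\gamma$ for any $1<\gamma<\rho(\mu)$, if $D\ge D(\mu,\gamma)$ |
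| affine $F$ | $\mu\le4$ | $O(\ln n)$ | none claimed |
| affine $F$ | $\mu>4$ | $2n\ln(\mu/4)+O(\sqrt n)$ | $2n\ln(\mu/4)-O(\sqrt n)$ |

Under Assumption A, rank-one fitting with direction (3) therefore needs no line search in order to converge. But for $\mu>3$ it can take doubly exponentially many iterations, even on smooth problems whose condition number and initial residual are bounded independently of $n$.

Some cases remain open. We have only upper bounds for nonlinear equations with $2\le\mu\le3$ and for affine equations with $2\le\mu\le4$. We also have not decided whether RFA-D converges for nonlinear equations with a uniformly definite Jacobian.

## 5. References

[1] Y. Xu and C. Liu, "A rank-one fitting algorithm for unconstrained optimization problems," Applied Mathematics Letters, Vol. 17, pp. 1061–1067, 2004.

[2] G. Yuan, Z. Wang, and Z. Wei, "A rank-one fitting method with descent direction for solving symmetric nonlinear equations," Int. J. Communications, Network and System Sciences, No. 6, pp. 555–561, 2009.

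[3] D. Li and M. Fukushima, "A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 37, pp. 152–172, 1999.

[4] G. Gu, D. Li, L. Qi, and S. Zhou, "Descent directions of quasi-Newton methods for symmetric nonlinear equations," SIAM Journal on Numerical Analysis, Vol. 40, pp. 1763–1774, 2002.

[5] H. Su, L. Zhang, and J. Zhao, "First-order optimization under uniform nondegeneracy: Geometry, computation, and information," arXiv:2609.06946, 2026.

[6] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, Vol. 69, pp. 169–192, 2007.

[7] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," Journal of Machine Learning Research, Vol. 12, pp. 2121–2159, 2011.

[8] R. Ward, X. Wu, and L. Bottou, "AdaGrad stepsizes: Sharp convergence over nonconvex landscapes," Journal of Machine Learning Research, Vol. 21, 2020.

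[9] S. Gratton and Ph. L. Toint, "A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon," arXiv:2604.17423, 2026.

[10] X. Li and F. Orabona, "On the convergence of stochastic gradient descent with adaptive stepsizes," Proceedings of AISTATS, 2019.

[11] W. Lin, F. Dangel, R. Eschenhagen, J. Bae, R. E. Turner, and A. Makhzani, "Can we remove the square-root in adaptive gradient methods? A second-order perspective," Proceedings of ICML, 2024.

[12] P. Barros, A. Defazio, and V. Guigues, "FlexGrad: A root-free approach to adaptive step sizes," arXiv:2610.09203, 2026.

[13] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: The limits of untuned SGD and the power of adaptive methods," Advances in Neural Information Processing Systems, Vol. 36, 2023.

[14] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

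[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, Vol. 161, pp. 307–345, 2017.
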